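# THE PRICE OF AN UNKNOWN CENSORING LAW IN THE RIGHT CENSORSHIP MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we find how many additional observations compensate for not knowing the censoring law, in the worst case over all minimax decision problems with loss in $[0,1]$. The covariate lies in $[0,1]$, the censoring hazard is bounded, lifetimes are continuous before the end of follow-up, and every interval of covariate values contains at least a proportional share of subjects who survive to that end. If censoring is independent of the lifetime and the covariate, the number is of exact order $n^{1/2}$. If censoring depends on the covariate through $k\ge2$ equal cells, with $k\log k=o(n)$, it is of exact order $(nk\log k)^{1/2}$. If the censoring log-hazard is $\beta$-Hölder in the covariate, $1/2<\beta\le1$, it is of exact order $n^{1/2+1/(4\beta)}$, hence $n^{3/4}$ in the Lipschitz case. The upper bounds come from relabelling the sample, and the lower bounds from decision problems built for the purpose.

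2020 Mathematics Subject Classification: 62N02, 62B15, 62C20.

Keywords and phrases: censored data, comparison of experiments, conditional quantile, deficiency, minimax lower bound.

## 1. Introduction

Many estimators for right censored data are built in two steps. One first writes down a procedure that uses the law $G$ of the censoring time, and then replaces $G$ by an estimate (see Koul et al. [11] and Kohler et al. [10]). Ould-Saïd and Sadki [15] take this route to estimate a conditional quantile with bandwidth $h$. In the proof of their Lemma 2, the effect of the second step is bounded by a multiple of $h^{-1}(\log\log n/n)^{1/2}$. They assume that censoring is independent of both the lifetime and the covariate. Their Remark 1 presents this as a small strengthening of the conditional independence used by Beran [1] and Dabrowska [4].

This raises two questions. How cheap can the second step be made, if it has to serve every decision problem? And how much does the answer owe to the stronger independence assumption?

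The general answers known to us are qualitative. Knowing $G$ does not change semiparametric efficiency bounds (van der Laan and Robins [20]). Yet Robins and Ritov [16] showed that knowing a selection mechanism which depends roughly on a covariate can decide whether uniformly consistent estimation is possible. Goel [6] compared censored experiments with given censoring laws. In prediction, Candès et al. [3] work with recorded censoring times, and Sesia and Svetnik [17] impute these times from a fitted model. Measuring a disadvantage in additional observations goes back to Hodges and Lehmann [7]. It was developed for whole experiments by Le Cam [12], Mammen [14] and Low and Zhou [13]. To our knowledge, the value of $G$ on this scale has not been determined.

Here we determine its order, in the worst case over bounded losses and under the assumptions of Section 3. It is $n^{1/2}$ under the independence assumption of [15]. It is $n^{3/4}$ under conditional independence with a log-hazard that is Lipschitz in the covariate. The second order is larger than $n$ times the usual uniform rate $(\log n/n)^{1/3}$ for a Lipschitz function, which is what a plug-in argument would suggest.

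Let $X\in[0,1]$ be the covariate, $T$ the lifetime and $C$ the censoring time. Follow-up ends at time $1$, and larger times are replaced by $1$, so that $T,C\in[0,1]$. The pair $Z=(X,T)$ has law $P$. Given $Z$, the time $C$ has distribution function $G(\cdot\mid X)$, and we put $\overline G=1-G$. An *$n$-sample from $(P,G)$* consists of $n$ independent copies of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=\mathbb I_{\{T\le C\}}$. A *death* is an uncensored observation with $Y<1$.

Section 2 defines the quantity under study. Section 3 gives the assumptions and main results, and Section 4 applies them to conditional quantiles. Section 5 describes the examples behind the lower bounds. All proofs are in Section 6.

## 2. Definition of the Price

A *decision problem* consists of a family $(P_\theta)_{\theta\in\Theta}$ in the class $\mathcal P$ defined below, a standard Borel action space, and measurable losses $L(\theta,\cdot)$ with values in $[0,1]$. Rules may be randomized. Let $\rho_n(\phi,\theta,G)$ be the risk of the rule $\phi$ on an $n$-sample from $(P_\theta,G)$. An *oracle* who knows $G$ and has $m$ observations has minimax risk
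$$\rho_m^*(G)=\inf_\phi\sup_\theta\rho_m(\phi,\theta,G).$$
For a class $\mathcal G$ of censoring laws and an integer $0\le r<n$, put
$$\Delta_n(r,\mathcal G)=\sup_{\text{problems}}\ \inf_\phi\ \sup_{G\in\mathcal G}\Big\{\sup_\theta\rho_n(\phi,\theta,G)-\rho^*_{n-r}(G)\Big\}.\tag{1}$$
We call the supremum over $G$ in (1) the *regret* of $\phi$. The quantity $\Delta_n(r,\mathcal G)$ lies in $[0,1]$ and is nonincreasing in $r$. The *price at level $\alpha$* is the least $r$ for which $\Delta_n(r,\mathcal G)\le\alpha$. Throughout,
$$m=n-r,\qquad \eta=r/n.$$

**Remark 1.** The likelihood factorizes into a part depending on $P$ and a part depending on $G$. A Bayes rule for a given prior on $\theta$ therefore does not use $G$. The least favourable prior may depend on $G$, however, and this is why (1) can be positive.

## 3. Assumptions and Main Results

Fix $0<a<1/2$, $B\ge2$ and $1/2<\beta\le1$. The letters $c$ and $M$ denote positive constants that depend only on these three numbers and may change from line to line. For a given $k$, the *cells* $I_1,\dots,I_k$ are the consecutive intervals of length $1/k$ that partition $[0,1]$.

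**A1.** $T$ has no atom in $[0,1)$, and $P(X\in I,\,T=1)\ge a|I|$ for every interval $I\subset[0,1]$.

**A2.** For $0\le t<1$, we have $\overline G(t\mid x)=\exp\{-\int_0^t\lambda(s\mid x)\,ds\}$ with $0\le\lambda\le B$.

**A3.** $\lambda(t\mid x)=\lambda_j(t)$ for $x\in I_j$, $j=1,\dots,k$.

**A4.** $\lambda(t\mid x')\le(1+B|x-x'|^\beta)\,\lambda(t\mid x)$ for all $t,x,x'$.

Let $\mathcal P$ be the class defined by A1, $\mathcal G_k$ the class defined by A2 and A3, and $\mathcal H_\beta$ the class defined by A2 and A4.

**Comments on the assumptions.** A1 and A2 keep some subjects at risk until the end of follow-up, as the endpoint condition and the restriction to compact sets do in [15]. The conditional law of $T$ may depend on $x$ in an arbitrarily rough way. The class $\mathcal G_1$ expresses the independence of $C$ and $(T,X)$ assumed in [15]. A4 is a Hölder condition on the log-hazard which allows periods without censoring. No smoothness in time is required of $\lambda$.

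Our first result trades a small part of the sample for a censoring law that is known and lighter than the true one.

**Proposition 1.** *Let $P\in\mathcal P$, $G\in\mathcal G_k$ and $1\le r\le n/2$. On an extension of the probability space of an $n$-sample, there exist a random censoring law $\widetilde G$ and variables $(\widetilde X_i,\widetilde T_i,\widetilde C_i)_{i\le m}$ which, given $\widetilde G$, are iid according to $(P,\widetilde G)$. The law $\widetilde G$ takes its values in a finite set that does not depend on $(P,G)$. Outside an event of probability at most $Mk\,e^{-c\eta^2n/k}$, the following hold.*

(i) *$1-\widetilde G(t\mid x)\ge\min\{1,(1+\eta/10)\overline G(t\mid x)\}$ for all $x$ and all $t<1$.*

(ii) *A randomized algorithm, which sees only the sample and does not depend on $(P,G)$, returns $\widetilde G$ and $(\widetilde X_i,\ \widetilde C_i,\ \widetilde T_i\wedge\widetilde C_i,\ \mathbb I_{\{\widetilde T_i\le\widetilde C_i\}})_{i\le m}$.*

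**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $1\le k\le c_0n$ and $0\le r\le c_0n$,*
$$c\min\Big\{1,\ k\exp\Big(-\frac{Mr^2}{nk}\Big)\Big\}\le\Delta_n(r,\mathcal G_k)\le Mk\exp\Big(-\frac{cr^2}{nk}\Big).\tag{2}$$

**Remark 2.** If $\alpha$ is below a fixed positive constant and $k\log(k/\alpha)=o(n)$, the price at level $\alpha$ is therefore of exact order $\{nk\log(k/\alpha)\}^{1/2}$. For $k=1$ and fixed $\alpha$, it is of exact order $n^{1/2}$.

Approximating a law in $\mathcal H_\beta$ by one in $\mathcal G_k$ and using Proposition 1 would lose a factor $(\log n)^{1/2}$, because the conversion must succeed in every cell. The next result avoids this loss. It merges neighbouring cells, and the error caused by a shortage of observations in a cell is proportional to the difference between the two hazards.

**Proposition 2.** *Let $k$ be even, $P\in\mathcal P$, $G\in\mathcal G_k$ and $1\le r\le n/2$. Suppose that each of $\lambda_{2j-1}(t)$ and $\lambda_{2j}(t)$ is at most $1+\gamma$ times the other, for all $j$ and $t$, where $\gamma\le\eta/(8B)$. A randomized algorithm that does not depend on $(P,G)$ turns an $n$-sample from $(P,G)$ into data within total variation distance*
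$$M\gamma\big(\sqrt k+\sqrt n\,e^{-c\eta^2n/k}\big)\tag{3}$$
*of an $m$-sample from $(P,G')$. Here $G'\in\mathcal G_{k/2}$ may depend on $(P,G)$, and its hazard on $I_{2j-1}\cup I_{2j}$ lies between $\lambda_{2j-1}$ and $\lambda_{2j}$ at all times.*

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $K>0$ and $r\sim Kn^{1/2+1/(4\beta)}$. Then*
$$2\Phi(cK^{-2\beta})-1\le\liminf_{n\to\infty}\Delta_n(r,\mathcal H_\beta)\le\limsup_{n\to\infty}\Delta_n(r,\mathcal H_\beta)\le MK^{-2\beta}.\tag{4}$$
*In particular, $\Delta_n(r,\mathcal H_\beta)\to1$ if $r/n^{1/2+1/(4\beta)}\to0$, and $\Delta_n(r,\mathcal H_\beta)\to0$ if this ratio tends to infinity.*

**Remark 3.** Both limits in (4) are of order $\min(1,K^{-2\beta})$. Beyond the critical number of observations, the regret thus decays polynomially in $K$, whereas the decay in (2) is Gaussian. The proofs show that both upper bounds remain valid if the oracle also sees all its censoring times.

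**Remark 4.** The lower bounds concern the worst decision problem, which depends on $n$. For a particular problem, such as quantile estimation over the smooth classes of [15], the price may be smaller. The upper bounds are attained by randomized rules, and we make no claim about the Kaplan–Meier plug-in. We do not determine the best constants, and we do not treat $\beta\notin(1/2,1]$ or vector covariates.

## 4. Applications

### 4.1. Estimation and prediction

Let $\xi_p(x)$ be the conditional $p$-quantile of $T$. The upper bounds apply to any subclass of $\mathcal P$ and any loss for $\xi_p$ with values in $[0,1]$. Examples are the absolute error at a point and the excess check loss in predicting $T_{n+1}$ from $X_{n+1}$. The following is immediate from (2).

**Corollary 1.** *For every $s>0$ there is a constant $M_s$ with the following property. For all large $n$ and every decision problem, one rule $\phi$ satisfies*
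$$\sup_\theta\rho_n(\phi,\theta,G)\le\rho^*_{n-r}(G)+n^{-s}\quad\text{for all }G\in\mathcal G_1,\qquad r=\lceil M_s\sqrt{n\log n}\,\rceil.$$

In particular, suppose that a fixed problem has $\rho_n^*(G)\sim\kappa(G)n^{-b}(\log n)^{b'}$ with $\kappa(G)>0$. Then the exact constant $\kappa(G)$ is attained without knowing $G\in\mathcal G_1$.

### 4.2. Intervals of fixed length

The lower bound of Theorem 1 already occurs for the conditional median.

**Corollary 2.** *Fix $x\in[0,1]$. The lower bound in (2) remains true if (1) is restricted to problems in which the parameter set is a finite subset of $\mathcal P$ and the loss is $\mathbb I_{\{|\hat\xi-\xi_{1/2}(x)|>u\}}$ for some $u>0$.*

## 5. Examples for the Lower Bounds

We use Shamir's secret sharing [18] to make the information in a cell depend sharply on its number of observed deaths.

Let $d\ge1$ be an integer and $q>d$ a prime. Split $[1/2,3/4)$ into $q^2$ equal intervals indexed by $\mathbb F_q^2$. For polynomials $f=(f_1,\dots,f_k)$ over $\mathbb F_q$ of degree less than $d$, define $P_f\in\mathcal P$ as follows. The covariate is uniform. Given $X\in I_j$, we set $T=1$ with probability $1/2$. Otherwise we draw $s$ uniformly from $\mathbb F_q\setminus\{0\}$, and take $T$ uniform on the interval indexed by $(s,f_j(s))$.

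For $g:[0,1]\to[1/2,3/4]$, let $G^g$ have hazard $-2\log g(x)$ on $[0,1/2)$ and hazard $0$ afterwards. Since $1/2\le-2\log g\le2$, A2 holds. A subject with covariate $x$ is seen to die with probability $g(x)/2$. Let $N_j$ be the number of observed deaths in cell $j$.

The sample is equivalent to two pieces of data:

- a *public part*, whose law depends on $g$ only, consisting of the covariates, the type of each observation, the observed censoring times, the points $s$ and the positions within the small intervals;
- the values $f_j(s)$ at the observed deaths.

We shall use three facts.

**E1.** If $N_j\ge d$ and the points $s$ are distinct, the sample determines $f_j(0)$. Among $n$ observations, two points $s$ coincide with probability at most $n^2/(q-1)$.

**E2.** Suppose that all nonconstant coefficients are independent and uniform. Given a public part with $N_j<d$, the law of the observed values of $f_j$ does not depend on $f_j(0)$. Indeed, by interpolation, the values at fewer than $d$ distinct nonzero points are independent and uniform, whatever $f_j(0)$ is.

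**E3.** Take $N$ observations, or a Poisson number with mean $N$. The $\chi^2$ divergence between the laws of the data under $(P_f,G^g)$ and $(P_f,G^{g'})$ satisfies
$$1+\chi^2\le\exp\Big\{M_0N\int(g-g')^2\Big\},$$
where $M_0$ is absolute. Indeed, the conditional density of $C$ on $[0,1/2)$ and its mass at $1$ are bounded away from zero and Lipschitz in $g(x)$. The bound is preserved by averaging over a prior on $f$.

The three decision problems are as follows.

**Example 1.** The parameter is $(\vartheta,f)$, with $\vartheta\in\{0,1,2\}$ and $f_1(0)=\mathbb I_{\{\vartheta=0\}}$. One must guess $\vartheta$, under 0–1 loss.

**Example 2.** The parameter is $(\vartheta,f)$, with $\vartheta\in\{1,\dots,k\}$ and $f_j(0)=\mathbb I_{\{\vartheta=j\}}$ for all $j$. One must guess $\vartheta$, under 0–1 loss.

**Example 3.** Fix $\zeta,u>0$. The parameter is $(\sigma,f)$, with $\sigma\in\{-1,1\}^k$ and $f$ arbitrary. An action is a set $H\subset\{1,\dots,k\}$ together with a guess of $f_j(0)$ for each $j\in H$. The loss is $0$ if all guesses are right, $|H|\ge(1/2-\zeta)k$, and
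$$W:=\sum_{j\in H}\sigma_j-\sum_{j\notin H}\sigma_j\le u\sqrt k.$$
Otherwise the loss is $1$.

In each example the law of $(X,T)$ is $P_f$. Example 3 asks for a representative set of cells whose secrets have been recovered. It reproduces the selection bias of Robins and Ritov [16] with cells in place of subjects. The threshold $d$ magnifies a small change in $g$ by a factor of order $(n/k)^{1/2}$.

## 6. Auxiliary Results and Proofs

We use two standard results on point processes.

First, a marked point process on $[0,1)$ with finitely many marks $e$ and bounded predictable intensities $\mu_e$ has density $\prod_i\mu_{e_i}(t_i)\exp\{-\int\sum_e\mu_e\}$ (Jacod [9]). In particular, the intensities determine its law. Since $x\log x-x+1\le(x-1)^2$, its Kullback–Leibler divergence from the process with intensities $\mu_e'$ satisfies
$$\mathrm{KL}\le\mathbb E\int_0^1\sum_e\frac{(\mu_e-\mu_e')^2}{\mu_e'}\,dt,\qquad 0/0=0.\tag{5}$$

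Second, let $\mathcal M$ be a locally square integrable martingale started at $0$, with jumps bounded by $v$ and predictable variation bounded by $v$. By Lemma 2.1 of van de Geer [19],
$$\mathbb P\Big(\sup_t\mathcal M_t>x\Big)\le\exp\Big\{-\frac{x^2}{2v(1+x)}\Big\}.\tag{6}$$

The first lemma is also classical (see Wellner [21]).

**Lemma 1.** *Let $S_N$ be the empirical survival function of $N$ iid variables in $[-\infty,1]$, whose survival function satisfies $S(t)\ge s>0$ for all real $t<1$. For $0<\varepsilon\le1$,*
$$\mathbb P\Big(\sup_{t<1}|S_N(t)/S(t)-1|>\varepsilon\Big)\le2e^{-Ns\varepsilon^2/3}.$$

**Proof.** The ratio $S_N(t)/S(t)$ is a martingale in $t$. Apply Doob's inequality to its exponentials. This bounds the maximum on $(-\infty,t]$ by the Chernoff bounds for the binomial variable $NS_N(t)$. Let $t\uparrow1$. ∎

Both algorithms *sweep* through the sample in increasing order of $Y$ and hand out labels. Times below $1$ are almost surely distinct, and observations with $Y=1$ are taken in the order of their indices. A label is *free* until it has been handed out. The idea of letting subjects still at risk stand in for a censored one comes from Efron's redistribution to the right [5].

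**Lemma 2.** *Let $(Z_i,C_i)_{i\le N}$ be iid, with $Z_i$ independent of $C_i$, and suppose that $T_i$ and $C_i$ have no atoms below $1$. Take lifetime labels $1,\dots,N$ and clock labels $1,\dots,N$, and hand them out during the sweep as follows.*

- *An uncensored observation receives a uniformly chosen free lifetime label and the largest free clock label.*
- *A censored observation receives the largest free lifetime label and a uniformly chosen free clock label.*

*Let $Z_u^*$ be the pair $Z$ of the observation with lifetime label $u$, and $C_u^*$ the censoring time of the observation with clock label $u$. Then $(Z^*_u,C^*_u)_{u\le N}$ has the same law as $(Z_i,C_i)_{i\le N}$.*

**Proof.** Describe a labelling by two permutations $\pi,\pi'$, with $Z^*_u=Z_{\pi(u)}$ and $C^*_u=C_{\pi'(u)}$. Call it admissible if the sweep can produce it. Each step makes exactly one uniform choice, so each admissible labelling has conditional probability $1/N!$. Hence, for bounded measurable $\Psi$,
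$$\mathbb E\Psi(Z^*,C^*)=\frac1{N!}\sum_{\pi,\pi'}\mathbb E\big[\Psi(Z_\pi,C_{\pi'})\,\mathbb I_{\{(\pi,\pi')\text{ admissible}\}}\big].$$
In each term, take the two lists $(Z_\pi,C_{\pi'})$ as new variables. They have the original product law. It remains to show that, for given lists and given $\pi$, exactly one $\pi'$ is admissible.

Consider the smallest time remaining in the two lists. If it is below $1$, it is the next observed time, and it must be paired with the largest free label of the other list. Repeating this forces the pairing until all remaining times equal $1$. The remaining observations, which $\pi$ identifies, then take the free clock labels in a prescribed order. The labelling so obtained is admissible, and it is the only one. ∎

Let $J_i$ be the index of the cell containing $X_i$, and $P_j$ the law of $Z$ given $X\in I_j$. Let $n_j$ be the number of observations in cell $j$, and put
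$$R_j(t)=\#\{i\le n:J_i=j,\ Y_i>t\}.$$

**Proof of Proposition 1.** Given $(J_i)$, apply Lemma 2 in each cell. Extend the resulting lists to infinite iid sequences $(Z^*_{j,u})_{u\ge1}$ and $(C^*_{j,u})_{u\ge1}$. These sequences are independent of each other and of $(J_i)$.

Put $\varepsilon=\eta/10$, $h=\varepsilon/B$ and $\ell=\lceil an/(4k)\rceil$. Let $\hat S_j$ be the empirical survival function of $C^*_{j,1},\dots,C^*_{j,\ell}$. On $I_j$, let $\widetilde G$ have survival function
$$\widetilde S_j(t)=\min\{1,(1+3\varepsilon)\hat S_j(h\lfloor t/h\rfloor)\},\qquad t<1,$$
with the remaining mass at $1$. Only finitely many such laws are possible.

For $i\le m$, draw $\widetilde C_i$ independently from the law $\widetilde G$ of cell $J_i$. Within each cell, rank these times in decreasing order, breaking ties by index. If $\widetilde C_i$ has rank $u$, put $(\widetilde X_i,\widetilde T_i)=Z^*_{J_i,u}$. The lists $Z^*$ are independent of $(J_i)$, $\widetilde G$ and $(\widetilde C_i)$, and $(J_i)$ is independent of $\widetilde G$. Thus, given $\widetilde G$, the new variables are iid according to $(P,\widetilde G)$.

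We may assume $an/(4k)\ge1$, since otherwise the claimed probability bound is trivial. Then $\ell\le an/(2k)$. Write $\overline G_j$ for $\overline G$ on $I_j$, and put
$$\overline F_j(t)=P(X\in I_j,T>t),\qquad \widetilde R_j(t)=\#\{i\le m:J_i=j,\ \widetilde T_i\wedge\widetilde C_i>t\}.$$
For $t<1$ we have $\overline F_j\ge a/k$ and $\overline G_j\ge e^{-B}$. Consider the event that, for all $j$ and all $t<1$,
$$|\hat S_j/\overline G_j-1|\le\varepsilon,\qquad R_j\ge(1-\varepsilon)n\overline F_j\overline G_j,\qquad\widetilde R_j\le(1+\varepsilon)m\overline F_j\widetilde S_j.\tag{7}$$
The first inequality and A2 give
$$\min\{1,(1+\varepsilon)\overline G_j\}\le\widetilde S_j\le e^{5\varepsilon}\overline G_j,$$
which contains (i). Apply Lemma 1 three times, the last time conditionally on $\widetilde G$. It shows that (7) fails with probability at most $6ke^{-c\eta^2n/k}$. Since $e^{6\varepsilon}(1-\eta)<1-\varepsilon$, on the event (7) we have
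$$\ell\hat S_j(t)<R_j(t)\quad\text{and}\quad\widetilde R_j(t)<R_j(t)\qquad\text{for all }t<1.\tag{8}$$

We show that (8) implies (ii). Taking $t<0$ gives $\ell<n_j$. Suppose that a clock label $u\le\ell$ went to a death at time $t<1$. All later observations of the cell receive smaller clock labels and have $C>t$. Hence $R_j(t)\le\ell\hat S_j(t)$, contrary to (8). Each of the first $\ell$ clock labels therefore belongs to an observation that is censored or has $Y=1$. In both cases its censoring time is known, so $\widetilde G$ can be computed.

Next let $\widetilde C_i$ have rank $u$ in cell $j$, and suppose that lifetime label $u$ went to an observation censored at $t<\widetilde C_i$. All later observations of the cell have $T>t$ and receive smaller lifetime labels. The new censoring times attached to these labels are at least $\widetilde C_i$. Hence $R_j(t)\le\widetilde R_j(t)$, contrary to (8). So either $\widetilde T_i$ is observed, or it is known to exceed $\widetilde C_i$. The covariate is observed in both cases, which proves (ii). ∎

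**Lemma 3.** *Let $1\le r\le n/2$ and $k\ge1$. Every decision problem has a rule $\phi$ such that*
$$\rho_n(\phi,\theta,G^\circ)\le\rho^*_m(G)+Mke^{-c\eta^2n/k}$$
*for all $\theta$, all $G^\circ\in\mathcal G_k$, and all censoring laws $G$ with $\overline G\le(1+\eta/10)\overline{G^\circ}$.*

**Proof.** Let $b$ be the probability bound of Proposition 1. For each of the finitely many values of $\widetilde G$, consider $m$ observations censored by $\widetilde G$ with all censoring times recorded. Choose a rule within $b$ of the minimax risk for that experiment. The rule $\phi$ runs the algorithm of Proposition 1 and then applies the chosen rule. It acts arbitrarily if the algorithm lacks a value that it needs.

If (i) holds for $G^\circ$, then $\overline G\le1-\widetilde G$. The quantile coupling then produces, from $(\widetilde X_i,\widetilde C_i)$ and an independent uniform variable, a time $C_i\le\widetilde C_i$ with conditional law $G(\cdot\mid\widetilde X_i)$. Censoring again at $C_i$ gives an $m$-sample from $(P_\theta,G)$. The minimax risk for such a value of $\widetilde G$ is therefore at most $\rho_m^*(G)$. Allowing for the failure of (i) and of (ii), the risk of $\phi$ is at most $\rho^*_m(G)+3b$. ∎

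**Proof of Theorem 1.** The upper bound is trivial for $r=0$. Otherwise it is Lemma 3 with $G^\circ=G$.

For the lower bound, put
$$\nu=n/k,\qquad\gamma=30(\nu^{-1/2}+\eta),\qquad y=\gamma\sqrt\nu=30\big(1+r/\sqrt{nk}\big).$$
Choose $c_0$ so that $\gamma\le1/4$. Let $g_0\equiv3/4$ and $g_i=3/4-\gamma\mathbb I_{I_i}$ for $1\le i\le k$. The corresponding censoring laws belong to $\mathcal G_k$. Take $d=\lceil d_0\rceil$, where $d_0=\nu(3/8-\gamma/4)$.

With $m$ observations, a cell on which $g=3/4$ has $\mathbb EN_j\ge d_0+\nu\gamma/8$. With $n$ observations under $g_i$, we have $\mathbb EN_i=d_0-\nu\gamma/4$. The variances are at most $\nu$, and $64/y^2<1/12$. For $q$ large enough, Chebyshev's inequality and E1 give:

(a) the oracle recovers $f_j(0)$ with probability at least $11/12$ in any given cell on which $g=3/4$;

(b) with $n$ observations under $g_i$, we have $\mathbb P(N_i\ge d)\le1/12$.

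Below, $\mathbb P_{\vartheta,g}$ denotes probability averaged uniformly over the polynomials compatible with $\vartheta$.

*Example 1.* We use a constrained risk argument in the manner of Brown and Low [2]. Under $g_0$, the oracle answers $0$ if it recovers $f_1(0)=1$, and otherwise tosses a coin between $1$ and $2$. By (a), it succeeds with probability at least $1/2$ for every parameter. Under $g_1$, a blind guess succeeds with probability $1/3$.

Let $\phi$ have regret $\alpha\le1/12$, and put $E=\{\phi=0,\ N_1<d\}$. By (b),
$$\mathbb P_{0,g_1}(E)\ge1/3-\alpha-1/12\ge1/6.$$
By E2, $\mathbb P_{1,g_1}(E)=\mathbb P_{0,g_1}(E)$. The Cauchy–Schwarz inequality and E3 then give $\mathbb P_{1,g_0}(E)\ge e^{-M_0y^2}/36$. The data have the same law for $\vartheta=1$ and $\vartheta=2$. For one of these two values, the success probability under $g_0$ is thus at most $(1-\mathbb P_{1,g_0}(E))/2$. It follows that
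$$\Delta_n(r,\mathcal G_k)\ge e^{-M_0y^2}/72.\tag{9}$$

*Example 2.* Under $g_i$, the oracle answers $j$ if it recovers $f_j(0)=1$ in some cell $j$, and answers $i$ otherwise. By (a), its risk is at most $1/12$.

Let $\mathbb P_{\varnothing,g}$ refer to uniform polynomials whose constant terms all vanish. Given $\phi$, choose $i$ with $\mathbb P_{\varnothing,g_0}(\phi=i)\le1/k$. By (b), E2 and E3,
$$\mathbb P_{i,g_i}(\phi=i)\le\frac1{12}+\mathbb P_{\varnothing,g_i}(\phi=i)\le\frac1{12}+\Big(\frac{e^{M_0y^2}}k\Big)^{1/2}.$$
If $k\ge4e^{M_0y^2}$, the regret is therefore at least $1/3$. Otherwise (9) gives $\Delta_n(r,\mathcal G_k)\ge ke^{-2M_0y^2}/288$. Since $y^2\le1800(1+r^2/(nk))$, the lower bound in (2) follows. ∎

We now describe the algorithm of Proposition 2. It uses one set of labels $1,\dots,n$, and label $i$ belongs to cell $J_i$. A free label is either *active* or *spare*. Initially the labels $i\le m$ are active and the others are spare. A pair of cells $I_{2j-1},I_{2j}$ is *pooled* at a given time if both cells have a spare label. The sweep proceeds as follows.

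1. An uncensored observation receives a uniformly chosen free label of its cell.
2. At an observation censored at time $t$, first draw a free label uniformly. Draw it from the whole pair if the pair is pooled, and from the observation's own cell otherwise. If the drawn label is active, it is *stopped at $t$* and becomes spare. Then give the observation the largest spare label of its cell.

Step 2 is always possible. If the observation's cell had no spare label, the drawn label was an active label of that cell, and it has just become spare.

Let $Z_i^*=(X_i^*,T_i^*)$ be the pair $Z$ of the observation that receives label $i$. For $i\le m$, the output is $(X_i^*,t,0)$ if label $i$ was stopped at $t$, and $(X_i^*,T^*_i,1)$ otherwise. Active labels go only to uncensored observations, so the output can always be computed.

**Lemma 4.** *The pairs $Z_1^*,\dots,Z_n^*$ are iid with law $P$. Conditionally on all of them, censored observations occur in cell $j$ with intensity $R_j(t-)\lambda_j(t)$, and the label drawn in step 2 has the uniform law stated there.*

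**Proof.** Condition on $(J_i)$. An outcome consists of the values $z_i$ of the $Z^*_i$ and the list of censoring events, each with its time $t_l$, its cell $j_l$ and its drawn label. The outcome determines the history of every label. Let $p_l$ be the probability of the $l$th draw in step 2, given the history before it.

Fix one of the $\prod_jn_j!$ assignments of observations to labels that respect the cells. The data giving rise to the outcome under this assignment have density
$$\prod_iP_{J_i}(dz_i)\ \prod_l\lambda_{j_l}(t_l)\,dt_l\ \exp\Big\{-\sum_j\int_0^1R_j\lambda_j\Big\}.$$
The sweep makes the required choices with probability $\prod_lp_l$ divided by the product, over the uncensored observations, of the current number of free labels in their cell. Over all observations of cell $j$, this number runs through $n_j,n_j-1,\dots,1$. Summing over the assignments, we find that the outcome has density
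$$\prod_iP_{J_i}(dz_i)\times\Big[\prod_lR_{j_l}(t_l-)\lambda_{j_l}(t_l)\,p_l\,dt_l\ \exp\Big\{-\sum_j\int_0^1R_j\lambda_j\Big\}\Big].$$
For fixed $(z_i)$, the bracket is the density of the marked point process in the statement, so it integrates to $1$. Since the $J_i$ are iid, both claims follow. ∎

**Lemma 5.** *Under the assumptions of Proposition 2, a given cell has no spare label at some time $t<1$ with probability at most $Me^{-c\eta^2n/k}$.*

**Proof.** Put $\nu=ae^{-B}n/k$. We may assume that $\eta^2\nu$ exceeds a large constant. Let $R=R_j$, let $A$ be the number of active labels in cell $j$, and put $U=A/R$. We must show that $U$ stays below $1$.

The expected number of observations in the cell with $Y=1$ is at least $\nu$. Hence $R$ falls below $\nu/2$ before time $1$ with probability at most $e^{-\nu/8}$. We freeze $U$ when this happens. Given $n_j\ge\nu/2$, the initial value of $A$ is hypergeometric with mean $(1-\eta)n_j$. By Hoeffding's inequality [8], $U(0)<1-\eta/2$ except with probability at most $e^{-\eta^2\nu/4}$.

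Use the filtration in which the original pairs $(X_i,T_i)$ are known at time $0$ and the sweep is revealed over time. Deaths then occur at predictable times. At a death in the cell, $U$ jumps by $(U-b)/(R-1)$, where $b$ is Bernoulli with mean $U$. Here $U$ and $R$ denote values just before the jump. These jumps are centred, and their conditional variances sum to at most $\sum_{R\ge\nu/2}(R-1)^{-2}\le M/\nu$.

At a censoring event, let $b$ indicate that an active label of the cell is stopped, and let $b'$ indicate that the censored observation lies in the cell. The jump of $U$ is
$$\frac{Ub'-b}{R-b'}\le\frac{Ub'}{R-1}-\frac bR,$$
and its absolute value is at most $1/(R-1)$. Events with $b'=1$ have intensity $R\lambda_j$. Events with $b=1$ have intensity $A\mu$, where $\mu$ lies between the two hazards of the pair. The drift of $U$ is therefore at most
$$U(\lambda_j-\mu)+\frac{U\lambda_j}{R-1}\le B\gamma+\frac M\nu\le\frac\eta4.$$
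These events contribute at most $\int_0^12BR(R-1)^{-2}dt\le M/\nu$ to the predictable variation. For $U$ to reach $1$, its martingale part must exceed $\eta/4$. By (6), this has probability at most $e^{-c\eta^2\nu}$. ∎

**Proof of Proposition 2.** Consider one pair of cells, say $I_1,I_2$. Put $R=R_1+R_2$ and
$$w(t)=\mathbb P(X\in I_1\mid X\in I_1\cup I_2,\ Y>t).$$
Let $G'$ have hazard $\lambda'=w\lambda_1+(1-w)\lambda_2$ on this pair, and define it likewise on the other pairs.

By Lemma 4, given $Z^*$, each active label of cell $j\in\{1,2\}$ is stopped with intensity
$$\mu=\frac{R_1\lambda_1+R_2\lambda_2}{R}\ \text{ if the pair is pooled},\qquad\mu=\lambda_j\ \text{ otherwise}.$$
Define a reference process with the same $Z^*$ by multiplying the intensity of every event that stops an active label by $\lambda'/\mu$. This is well defined because $\lambda'$ and $\mu$ vanish together.

In the reference process, every active label is stopped with intensity $\lambda'(t)$, whatever the rest of the history, and no two labels are stopped at once. Given $Z^*$, the labels $i\le m$ thus behave as if censored at independent times with hazard $\lambda'$. The output of the reference process is therefore exactly an $m$-sample from $(P,G')$.

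We bound the divergence between the two processes by (5). We have $(\lambda_1-\lambda_2)^2/\lambda'\le B\gamma^2$, and the pair has at most $R$ active labels. While the pair is pooled,
$$\mu-\lambda'=(R_1/R-w)(\lambda_1-\lambda_2).$$
Given $R(t)$, the count $R_1(t)$ is binomial with success probability $w(t)$. Hence $\mathbb E[R(R_1/R-w)^2]\le1/4$, the expression being read as $0$ when $R=0$.

Let $E$ be the event that the pair is ever unpooled before time $1$. The pair contributes at most
$$B\gamma^2\big\{1/4+\mathbb E[(n_1+n_2)\mathbb I_E]\big\}$$
to (5). Moreover,
$$\mathbb E[(n_1+n_2)\mathbb I_E]\le Me^{-c\eta^2n/k}\,\mathbb E(n_1+n_2).$$
This is trivial if $an/k<1$. Otherwise it follows from the Cauchy–Schwarz inequality, Lemma 5, and $\mathbb E(n_1+n_2)^2\le2\{\mathbb E(n_1+n_2)\}^2$.

Summing over the pairs gives $\mathrm{KL}\le M\gamma^2(k+ne^{-c\eta^2n/k})$. Pinsker's inequality yields (3). ∎

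**Proof of Theorem 2.** *Upper bound.* Let $n$ be large. Choose powers of two $k_0\in[r^2/n,2r^2/n)$ and $2^L\in[\log^2n,2\log^2n)$. Put
$$k_l=2^{-l}k_0,\qquad r_l=\lceil2^{-l/4}r/20\rceil,\qquad n^{(0)}=n,\qquad n^{(l+1)}=n^{(l)}-r_l.$$
Then $\sum_{l<L}r_l\le r/2$ and $\limsup\sqrt n\,k_0^{-\beta}\le K^{-2\beta}$. All bounds below are uniform in $P\in\mathcal P$ and $G\in\mathcal H_\beta$.

Let $G^{(0)}\in\mathcal G_{k_0}$ use, on each cell, the hazard of $G$ at the midpoint. By A4, (5) and Pinsker's inequality, the $n$-samples from $(P,G)$ and $(P,G^{(0)})$ are within total variation distance $M\sqrt n\,k_0^{-\beta}$.

Apply Proposition 2 successively for $l=0,\dots,L-1$, with $k_l$ cells, sample size $n^{(l)}$, and $r_l$ in place of $r$. This defines laws $G^{(l)}\in\mathcal G_{k_l}$. By induction, the hazard of $G^{(l)}$ on a cell lies between the infimum and the supremum of $\lambda(t\mid x)$ over that cell. At stage $l$ we may therefore take $\gamma_l=B(2/k_l)^\beta$.

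For $l\le L$, we have $\gamma_l=O(n^{-1/2}\log^2n)$, which is $o(r_l/n)$ uniformly in $l$. The condition of Proposition 2 thus holds. Also $r_l^2/(n^{(l)}k_l)\ge2^{l/2}/800$. Randomized maps do not increase total variation distance. The final data are therefore within
$$M\sqrt n\,k_0^{-\beta}\Big(1+\sum_{l\ge0}2^{l\beta}e^{-c2^{l/2}}\Big)+M\sum_{l<L}k_l^{1/2-\beta}\le MK^{-2\beta}+o(1)$$
of an $n^{(L)}$-sample from $(P,G^{(L)})$. Here we used $\beta>1/2$.

Finally, apply the rule of Lemma 3 with $k_L$ cells, sample size $n^{(L)}$ and oracle sample size $m$. We have $n^{(L)}-m\ge r/2$. Also $\overline G\le e^{B\gamma_L}\overline{G^{(L)}}$ with $\gamma_L=o(\eta)$, so the lemma applies with $G^\circ=G^{(L)}$. Its remainder is at most $Mk_Le^{-c\log^2n}=o(1)$. The composed rule does not depend on $(P,G)$, and its risk is at most $\rho_m^*(G)+MK^{-2\beta}+o(1)$.

*Lower bound.* We use Example 3 with $q\ge n^3$. The absolute constant $\zeta\le1/4$ and the number $u$ are chosen below. Put
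$$k=\lceil r^2/(\zeta^2n)\rceil,\qquad\nu=n/k,\qquad\varepsilon=k^{-\beta}\sqrt\nu.$$
Then $k\to\infty$, $\nu\to\infty$, $\eta\sqrt\nu\to\zeta$ and $\varepsilon\sqrt k\to(\zeta/K)^{2\beta}$. In particular $\varepsilon\to0$.

With $\psi(x)=\min(x,1-x)$, define for $\sigma\in\{-1,1\}^k$
$$g_\sigma(x)=\tfrac58+\tfrac18k^{-\beta}\sigma_j\psi(kx-j+1),\qquad x\in I_j.$$
Then $|g_\sigma(x)-g_\sigma(x')|\le|x-x'|^\beta/8$. The hazards $-2\log g_\sigma$ are at least $1/2$ and differ by at most $|x-x'|^\beta/2$. Hence $G^{g_\sigma}\in\mathcal H_\beta$.

Since $r/\sqrt n\to\infty$, we may Poissonize at a cost $o(1)$ in risk. The oracle uses a Poisson number of observations with mean $n-2r$. The rule $\phi$ is given a Poisson number with mean $n+r$. For fixed parameters, the cells are then independent. With mean sample size $N$, the count $N_j$ is Poisson with mean
$$\frac Nk\Big(\frac5{16}+\frac{\sigma_jk^{-\beta}}{64}\Big).$$
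Let $\mu_0$ be the smaller of these two means for the oracle, and $\mu_\pm$ the two means for $\phi$. Let $d$ be the largest integer with $\mathbb P(\mathrm{Poisson}(\mu_0)\ge d)\ge1/2$.

The oracle knows $\mathbb P(N_j\ge d)$, which is at least $1/2$. It can therefore discard cells with $N_j\ge d$ at random, so that each cell belongs to $H$ independently with probability exactly $1/2$. By E1, its guesses are all right with probability $1-o(1)$. For every parameter, $W$ is a sum of $k$ independent symmetric signs. Consequently
$$\max_\sigma\rho_m^*(G^{g_\sigma})\le1-\Phi(u)+o(1).\tag{10}$$

Now put $\pi_\pm=\mathbb P(\mathrm{Poisson}(\mu_\pm)\ge d)$. By the central limit theorem, $d=\mu_0+o(\sqrt\nu)$. Hence $(\mu_\pm-d)/\sqrt{\mu_\pm}\to z:=3\sqrt5\,\zeta/4$, and
$$\pi_\pm\to\Phi(z)<1/2+\zeta.$$
By the local limit theorem, there is an absolute constant $c_1>0$, independent of $\zeta\le1/4$, such that for large $n$
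$$\pi_+-\pi_-=\int_{\mu_-}^{\mu_+}\mathbb P(\mathrm{Poisson}(\mu)=d-1)\,d\mu\ge2c_1\varepsilon.$$

Draw $\sigma$ and $f$ independently and uniformly, and let the censoring law be $G^{g_\sigma}$ with this same $\sigma$. Given the data, the signs $\sigma_j$ are independent. Let $v_j$ be their conditional means, and put $D=\{j:N_j\ge d\}$. The pairs $(v_j,N_j)$ are iid. If $p_\pm$ are the densities of the public part of a cell, then $v_j=(p_+-p_-)/(p_++p_-)$. Using E3 for the last bound, we obtain
$$\mathbb Ev_j=0,\qquad\mathbb E[v_j\mathbb I_{\{j\in D\}}]=\frac{\pi_+-\pi_-}2\ge c_1\varepsilon,\qquad\mathbb Ev_j^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le M_1\varepsilon^2,$$
where $M_1$ is absolute.

Put $b=2M_1/c_1$ and $\zeta=\min\{1/4,c_1/(8b)\}$. Since $\mathbb E(v_j-b\varepsilon)_+\le\mathbb Ev_j^2/(b\varepsilon)\le c_1\varepsilon/2$, we have
$$\mathbb E[(v_j\wedge b\varepsilon)\mathbb I_{\{j\in D\}}]\ge c_1\varepsilon/2.$$
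With probability tending to $1$, $|D|\le(1/2+\zeta)k$. On this event, every $H\subset D$ with $|H|\ge(1/2-\zeta)k$ has $|D\setminus H|\le2\zeta k$. Simultaneously for all such $H$, Chebyshev's inequality gives
$$\sum_{j\in H}v_j\ge\sum_{j\in D}(v_j\wedge b\varepsilon)-2\zeta kb\varepsilon\ge\frac{c_1k\varepsilon}4-O_P(\varepsilon\sqrt k).$$
Also $\sum_jv_j=O_P(\varepsilon\sqrt k)$. Choose $u=(c_1/4)(\zeta/K)^{2\beta}$. Given the data and such a set $H$, the mean of $W$ is
$$2\sum_{j\in H}v_j-\sum_jv_j\ge(2u-o_P(1))\sqrt k,$$
and its variance is $k-\sum_jv_j^2=k-O_P(1)$. By the Berry–Esseen theorem, the conditional probability of $W\le u\sqrt k$ is at most $\Phi(-u)+o_P(1)$.

If instead $H\not\subset D$, then by E2 all guesses are right with conditional probability at most $1/q$. If $|H|<(1/2-\zeta)k$, the loss is $1$. The average risk of $\phi$ is therefore at least $\Phi(u)-o(1)$, uniformly in $\phi$. Together with (10), this proves the lower bound in (4).

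The last assertions of the theorem follow because $\Delta_n$ is monotone in $r$. ∎

**Proof of Corollary 2.** In Examples 1 and 2, choose disjoint intervals in $(3/4,1)$, one for each value of $\vartheta$. Under $Q_\vartheta$, let $X$ be uniform on $[0,1]$, and let $T$ be independent of $X$ and uniform on the interval chosen for $\vartheta$. Replace $P_f$ by $(1-\omega)P_f+\omega Q_\vartheta$. For small $\omega>0$, this law belongs to $\mathcal P$, because $a<1/2$. At every $x$, its conditional median is the midpoint of the interval for $\vartheta$.

Take $u$ smaller than half the least distance between the midpoints. Estimating the median to within $u$ is then equivalent to guessing $\vartheta$. The replacement changes every risk by at most $n\omega$. Letting $\omega\to0$ completes the proof. ∎
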